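# How Much Is a Latent Group of Tasks Worth? A Sharp Threshold for Lattice Regularization in High-Dimensional Normal Means

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much noise the latent task structure formulation of Jawanpuria & Nath (2012) can tolerate when its node weights are chosen as well as possible. We study the normal means model with squared loss and one base kernel. The $T$ tasks form hidden groups of at least $s$ identical tasks, the noise-to-signal ratio is $\nu$, and the dimension is much larger than $\nu T$. Averaging within known groups succeeds when $\nu\ll s$. The main result is that, among all weights depending only on the size of a node, the best worst-case threshold is $s^{2(q-1)/(q+1)}$, where $q\in(1,3]$ is the inner exponent of the regularizer. At the published value $q=1.5$ this is $s^{2/5}$. Square-root weights attain the threshold, whereas the published weights tolerate only bounded noise. Although the problem is symmetric in the tasks, the loss is caused by the symmetry of the weights: data-independent weights built from an error-correcting code succeed whenever $\nu\ll s$. These guarantees concern exact solutions and do not assert efficient computation.

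## 1. Introduction

Multi-task learning reduces noise by pooling related tasks. If $s$ tasks are known to share a weight vector, averaging divides their noise variance by $s$. Evgeniou & Pontil (2004) achieve a soft version of this pooling for one known group, while Jacob et al. (2008) and Widmer et al. (2010) try to learn the groups. Jawanpuria & Nath (2012) place a copy of the Evgeniou–Pontil penalty on every subset of the tasks and combine the copies by a hierarchical $\ell_1/\ell_q$ norm on the subset lattice. Their regularizer has a free weight $d_v$ for each subset $v$, and their experiments use $d_v=1.5^{|v|}$ and $q=1.5$. How much of the factor $s$ can this formulation recover, with these weights or any others?

Earlier analyses of hierarchical norms address different questions. Bach (2009) studies selection consistency for hierarchical kernel learning, and Jawanpuria et al. (2015) develop its $\ell_1/\ell_q$ extension. Yan & Bien (2017) show that such norms shrink deep nodes more strongly than shallow ones. In the present formulation the node components are latent and highly redundant, so the shrinkage of a node does not determine the accuracy of the predictors. Closest in approach are Kolar et al. (2011), who compare multi-task penalties for support recovery in the normal means model, and Tian et al. (2026), who prove lower bounds for families of multi-task penalties under contamination. We know of no earlier statistical threshold for the task-lattice regularizer.

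The main contribution is such a threshold, in the high-dimensional normal means model with one kernel. With weights depending only on $|v|$, a hidden group of $s$ tasks is worth $s^{2(q-1)/(q+1)}$ tasks in the worst case, and no more. The impossibility result covers all such weights at once, even if they are tuned on the data or the lattice is inverted. It rests on an inequality that quantifies how much the regularizer drops under symmetrization. We then construct asymmetric weights, chosen without seeing the data or the groups, that recover the full factor $s$. The results describe the power of this family of regularizers; no new minimax rate is claimed.

Section 2 describes the model. Sections 3 and 4 treat symmetric and asymmetric weights, and Section 5 relates accuracy to the size of the active set. Proofs are given in the appendices.

## 2. Notations and set-up

Let $\mathcal V$ be the power set of the $T\ge2$ tasks, and let $D(v)=\{w\in\mathcal V:w\supseteq v\}$. The true weight vectors are unit vectors $f_t\in\mathbb R^n$, forming the rows of $F$. We call $F$ *$s$-grouped* if the tasks can be partitioned into groups of size at least $s$ on which $f_t$ is constant. We observe
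$$Y=F+Z,\qquad Z_{ti}\ \text{independent }N(0,\nu/n),\qquad \nu\ge1 .$$
This is the reduced form of least-squares regression with orthonormal designs. Unmarked norms are Euclidean or Frobenius.

Fix $q\in(1,3]$ and put
$$r=\frac q{q-1},\qquad \alpha=\frac{2(q-1)}{q+1}=\frac1{r-1/2}.$$
Unless stated otherwise, constants $C$ depend only on $q$.

The regularizer of Jawanpuria & Nath, with the linear kernel as its only base kernel, is defined as follows. For $\mu>0$, decompose the rows of a matrix $G$ as $G_t=\sum_{w\ni t}(h_{0w}+h_{tw})$, and set
$$\Theta_w^2=\mu\|h_{0w}\|^2+\sum_{t\in w}\|h_{tw}\|^2,\qquad \omega(\theta)=\sum_{v\in\mathcal V}d_v\|\theta_{D(v)}\|_q .$$
Then $\Omega(G)$ is the minimum of $\omega(\Theta)$ over all decompositions. We assume that $d_v\ge0$ and that every nonempty $w$ occurs in a term of positive weight, so that $\Omega$ is a norm. The weights are *symmetric* if $d_v$ depends only on $|v|$. The *inverted lattice* uses the subsets of $v$ in place of $D(v)$.

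For $\lambda>0$, the estimator is
$$\hat F=\arg\min_G\ \tfrac12\|Y-G\|^2+\lambda\Omega(G).\tag{1}$$
Its nonzero values are exactly those obtained from the original squared form $\|Y-G\|^2+\lambda'\Omega(G)^2$, with $\lambda'=\lambda/\Omega(\hat F)$.

Write $\omega^*(g)=\sup\{\langle g,\theta\rangle:\theta\ge0,\ \omega(\theta)\le1\}$. Cauchy–Schwarz at each node gives the dual norm
$$\Omega^*(U)=\omega^*(g(U)),\qquad g_w(U)^2=\sum_{t\in w}\|U_t\|^2+\frac1\mu\Big\|\sum_{t\in w}U_t\Big\|^2.\tag{2}$$

Upper bounds are stated for $\|\hat F-F\|^2/T$. Lower bounds use the scale-free quantity $\cos(\hat F,F)=\langle\hat F,F\rangle/(\|\hat F\|\|F\|)$, taken to be zero if $\hat F=0$. When this quantity is small, no rescaling of $\hat F$ is appreciably better than the zero predictor.

## 3. A Sharp Threshold for Symmetric Weights

With no prior knowledge about the tasks, symmetric weights are the natural choice. The following theorem limits all of them simultaneously.

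**Theorem 1.** *Let $n\ge2T$, $\sum_tf_t=0$ and $\sigma=\|F\|_{\rm op}^2$. With probability at least $1-3e^{-T/2}$, for all symmetric weights, all $\lambda,\mu>0$ and both orientations of the lattice,*
$$|\cos(\hat F,F)|\le C\left(\frac1{\sqrt\nu}+\frac{\sigma}{\nu^{1/\alpha}}+\sqrt{\frac{\nu T}n}\right).\tag{3}$$
*For $d_v=a^{|v|}$ with $a>1$ on the ordinary lattice, the middle term can be omitted, with $C$ depending also on $a$.*

To interpret the bound, take $K\ge2$ groups of size $s$ whose weight vectors are the vertices of a regular simplex centered at the origin. Then $\sigma=sK/(K-1)\le2s$, so the middle term vanishes as $\nu/s^\alpha\to\infty$. Two opposite groups already form a hard instance.

The limit is attained by the square-root weights familiar from the group lasso (Yuan & Lin, 2006).

**Theorem 2.** *Let $d_v=\sqrt{|v|}$, $\mu\le1$, $s\ge2$, $\nu\le s^\alpha$ and $n\ge2T$. There is a $\lambda$ depending only on $q,\mu,s,\nu$ such that, for every $s$-grouped $F$, with probability at least $1-3e^{-T/2}$,*
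$$\frac{\|\hat F-F\|^2}T\le C\left(\Big(\frac\nu{s^\alpha}\Big)^{1/3}+\frac{\nu T}n\right).$$

Thus, when $s\to\infty$ and $n/(\nu T)\to\infty$, the best symmetric weights succeed if $\nu\ll s^\alpha$ and fail on the simplex instance if $\nu\gg s^\alpha$. The exponent $\alpha$ is $2/5$ at $q=1.5$ and $2/3$ at $q=2$. It reaches $1$ only at $q=3$, outside the range $(1,2)$ originally proposed. Moving $q$ towards $1$ to promote sparsity drives it to zero.

The exponent has a heuristic explanation. Nodes of size $k$ amplify the shared signal by a factor of about $k$, which overcomes noise $\nu\ll k^2$. Confining these nodes to a true group improves their fit by a relative amount $k/\nu$. It also raises the charge from their ancestors by a relative amount $k^q/s^{q-1}$, because the mass is spread over fewer descendants. Balancing the two effects at $\nu=k^2$ gives $\nu=s^\alpha$.

## 4. Breaking the Symmetry

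Since the class of $s$-grouped matrices is invariant under permutations of the tasks, one might expect symmetric weights to be optimal. For $q<3$ they are suboptimal by a power of $s$.

**Theorem 3.** *For every $1\le s\le T$ there are weights, depending only on $T,s,q$, with the following property. For every $n$, $\nu$ and $\mu\le1$ there is a $\lambda$ such that, for every $s$-grouped $F$, with probability at least $1-e^{-s}$,*
$$\frac{\|\hat F-F\|^2}T\le C\left(\sqrt{\frac\nu s}+\sqrt{\frac{\nu\log(eT/s)}n}\right).$$

The construction fixes a family of sets of size proportional to $s$ with small pairwise intersections, that is, a constant-weight code. Moderately large subsets of a codeword lie in no other codeword. Charging these subsets removes the reward for spreading mass across codewords, so the regularizer behaves like a latent group lasso (Jacob et al., 2009) over the code. The true groups need not be codewords: each is represented cheaply by a signed combination of them.

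*Table 1. Worst-case noise tolerance for $q=1.5$, as $s\to\infty$ and $n/(\nu T)\to\infty$.*

| Method | Noise tolerated |
|---|---|
| Published weights $1.5^{\lvert v\rvert}$ | bounded $\nu$ at most |
| Best symmetric weights | $\nu\ll s^{2/5}$, and this is sharp |
| Code weights | $\nu\ll s$ |
| Averaging within known groups | $\nu\ll s$ |

## 5. Size of the Active Set

Call a node *selected* if $\Theta_w>0$ in an optimal decomposition of $\hat F$. Whatever the weights, overcoming strong noise requires large selected nodes.

**Proposition 4.** *Let $n\ge2T$. With probability at least $1-3e^{-T/2}$, the following holds for all weights and all $\lambda,\mu>0$. If every selected node has at most $k$ tasks, then*
$$\cos(\hat F,F)\le\frac{2(1+k/\mu)}{\sqrt\nu}+12\sqrt{T/n}.$$

The algorithm of Jawanpuria & Nath keeps its active set closed under taking subsets. For $n\ge48^2T$, an exact solution with cosine at least $1/2$ therefore needs at least $2^{\mu(\sqrt\nu/8-1)}$ active nodes on the ordinary lattice. At fixed $\mu$, an active set of size polynomial in $T$ can overcome only $\nu=O(\log^2T)$. Realizing the gains of Theorems 2 and 3 efficiently would require an implicit representation of the solution.

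## 6. Conclusions

In high-dimensional normal means, symmetric lattice regularization extracts the benefit of $s^{2(q-1)/(q+1)}$ tasks from a hidden group of $s$ in the worst case. Asymmetric weights restore the full benefit without any knowledge of the groups. Several base kernels, random designs and the symmetric threshold for $n=O(\nu T)$ are not treated here.

## Appendix A. Tools

We use three published results.

* **Sampling** (Hoeffding, 1963, Theorem 4). A continuous convex function of a sum sampled without replacement has expectation at most that under sampling with replacement.
* **Smoothness** (Rio, 2009; see also Ricard & Xu, 2016, Theorem 1). If $p\ge2$ and $\mathbb E[X'\mid X]=0$, then $\|X+X'\|_{L^p}^2\le\|X\|_{L^p}^2+(p-1)\|X'\|_{L^p}^2$.
* **Singular values** (Davidson & Szarek, 2001). For a standard Gaussian $T\times m$ matrix with $m\ge T$, each of the events $s_{\max}>\sqrt m+2\sqrt T$ and $s_{\min}<\sqrt m-2\sqrt T$ has probability at most $e^{-T/2}$.

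**Lemma 5.** *Let $n\ge2T$ and $\delta=6\sqrt{T/n}$. With probability at least $1-3e^{-T/2}$ there is a matrix $Z^\circ$ with*
$$Z^\circ Z^{\circ\top}=\nu I,\qquad Z^\circ F^\top=0,\qquad\|Z-Z^\circ\|_{\rm op}\le\delta\sqrt\nu .$$
*If $\delta\le1$, then for every real $c$ the Gram matrix of the rows of $Z+cF$ lies between $(1\pm\delta)^2(\nu I+c^2FF^\top)$ in the semidefinite order.*

*Proof.* Rotate so that $F$ is supported on the first $T$ columns, and split $Z=[Z_1,Z_2]$ accordingly. With the stated probability, $\|Z_1\|_{\rm op}\le3\sqrt{\nu T/n}$ and every singular value of $Z_2$ is within $3\sqrt{\nu T/n}$ of $\sqrt\nu$. Replace $Z_1$ by zero and those singular values by $\sqrt\nu$. The last claim follows from $\|x^\top(Z^\circ+cF)\|\ge\sqrt\nu\|x\|$. ∎

The next lemma is the standard duality-gap bound for norm denoising (cf. Bhaskar et al., 2013).

**Lemma 6.** *The map $Y\mapsto\hat F$ is 1-Lipschitz. If $Y=G+R$ and $\Omega^*(R)\le\lambda$, then $\|\hat F-G\|^2\le\lambda\Omega(G)-\langle G,R\rangle$.*

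*Proof.* Proximal maps are 1-Lipschitz. The residual $\hat R=Y-\hat F$ satisfies
$$\Omega^*(\hat R)\le\lambda,\qquad\langle\hat F,\hat R\rangle=\lambda\Omega(\hat F).\tag{4}$$
Expand $\|\hat F-G\|^2=\langle\hat F-G,R-\hat R\rangle$ and apply (4). ∎

## Appendix B. Proof of Theorem 1

Put $S_w=\sum_{t\in w}f_t$. Let $\pi_k$ be the uniform probability vector on the sets of size $k$, and define
$$L_i(\theta)=\sum_{|v|=i}\|\theta_{D(v)}\|_q,\qquad\beta_{ik}=L_i(\pi_k)=\binom ki\binom{T-i}{k-i}^{-1/r}\quad(i\le k),$$
with $\beta_{ik}=0$ for $i>k$. For symmetric weights, $\omega$ is a nonnegative combination of the $L_i$. For $j=k-i\ge1$,
$$\frac{\beta_{ik}}{\beta_{i,k-1}}=\frac kj\Big(\frac j{T-k+1}\Big)^{1/r}.\tag{5}$$

### B.1. The symmetrization inequality

A distribution that favors sets of aligned tasks costs more than the uniform one, at every level below its own.

**Lemma 7.** *Let $\theta$ be a probability vector on the sets of size $k\ge1$, and let $\psi=\sum_w\theta_w\|S_w\|^2/k$. For every $i$,*
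$$L_i(\theta)\ge\beta_{ik}+\frac{(\psi-3)_+}{48r\,\sigma^{1/r}}\,\beta_{i,k-1}.$$

*Proof.* We may assume $i\le k$. Draw $W\sim\theta$, order it uniformly as $t_1,\dots,t_k$, and let $V=\{t_1,\dots,t_i\}$. Let $p_v$ be the density of $W$ given $V=v$ with respect to the uniform law on the $k$-sets containing $v$. Norms of $p_v$ refer to that uniform law. Direct substitution gives
$$\Lambda_i:=\frac{L_i(\theta)}{\beta_{ik}}=\mathbb E\|p_V\|_{L^q}=\mathbb E_0\Big(\mathbb E_0\big[(\theta_W/\pi_k(W))^q\mid t_1,\dots,t_i\big]\Big)^{1/q},$$
where $\mathbb E_0$ refers to the same experiment with $W\sim\pi_k$. By Jensen's inequality, $\Lambda_0\ge\dots\ge\Lambda_k=1$. This settles the cases $\psi\le3$ and $i=k$.

Suppose $\psi>3$, and set $\varrho=\mathbb E\langle f_{t_1},f_{t_2}\rangle$. Since $\psi=1+(k-1)\varrho$, we have $k\ge4$ and $\varrho>2/k$. First take $k/2\le i<k$, and write $j=k-i$.

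*Step 1: the revealed tasks bias the remaining ones.* The mean of $f_t$ outside $v$ is $c_v=-S_v/(T-i)$. Let $\Delta_v=\mathbb E[S_{W\setminus v}/j\mid V=v]-c_v$. Exchangeability gives $\mathbb E\|S_V/i\|^2\le1/i+\varrho\le2\varrho$. Since $\langle S_v,c_v\rangle\le0$, it also gives
$$\varrho=\mathbb E\langle S_V/i,\ S_{W\setminus V}/j\rangle\le\mathbb E\langle S_V/i,\Delta_V\rangle\le\sqrt{2\varrho\,\mathbb E\|\Delta_V\|^2}.$$
Hence $\mathbb E\|\Delta_V\|^2\ge\varrho/2$.

*Step 2: bias increases the $L^q$ norm.* Fix $v$ and a unit vector $x$ with $\langle x,\Delta_v\rangle=\|\Delta_v\|$. Let $X=\langle x,S_{W\setminus v}/j-c_v\rangle$. Under the uniform law, $X$ is the average of $j$ draws without replacement from the centered population $\xi_t=\langle x,f_t-c_v\rangle$, $t\notin v$.

We have $|\langle x,f_t\rangle|\le1$ and $\sum_t\langle x,f_t\rangle^2\le\sigma$, and centering at most doubles an $L^{2r}$ norm. Thus $\|\xi\|_{L^{2r}}^2\le4(\sigma/(T-i))^{1/r}$. The sampling comparison, followed by $j$ applications of the smoothness inequality, gives for all real $z$
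$$\|1+zX\|_{L^{2r}}^2\le1+z^2\Gamma,\qquad\Gamma=\frac{8r}j\Big(\frac\sigma{T-k+1}\Big)^{1/r}.$$
By the inequalities of Jensen and Hölder,
$$(1+z\|\Delta_v\|)^2\le\mathbb E[(1+zX)^2\mid V=v]\le\|p_v\|_{L^q}(1+z^2\Gamma).$$
Taking $z=\|\Delta_v\|/\Gamma$ yields $\|p_v\|_{L^q}\ge1+\|\Delta_v\|^2/\Gamma$.

*Step 3: all levels.* The first two steps show that $\Lambda_i\ge1+\varrho/(2\Gamma)$ for $k/2\le i<k$. For smaller $i$, use $\Lambda_i\ge\Lambda_{\lceil k/2\rceil}$ and $\lfloor k/2\rfloor\ge(k-i)/3$. For every $i<k$ we obtain
$$\Lambda_i\ge1+\frac{(k-i)\varrho}{48r}\Big(\frac{T-k+1}\sigma\Big)^{1/r}.$$
Multiply by $\beta_{ik}$ and use (5) and $k\varrho\ge\psi-3$. ∎

Now write any $\theta\ge0$ as $\sum_km_k\theta^{(k)}$, where $\theta^{(k)}$ is a probability vector on level $k$ with statistic $\psi_k$. Define
$$\bar\theta=\sum_km_k\pi_k,\qquad\theta'=\sum_{k\ge1}m_k'\pi_{k-1},\qquad m_k'=\frac{m_k(\psi_k-3)_+}{48r\,\sigma^{1/r}}.$$
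Minkowski's inequality gives $L_i(\theta)^q\ge\sum_k(m_kL_i(\theta^{(k)}))^q$, with equality when $\theta$ is constant on levels. Lemma 7 and $(x+y)^q\ge x^q+y^q$ then give $L_i(\theta)^q\ge L_i(\bar\theta)^q+L_i(\theta')^q$. A second application of Minkowski's inequality shows that, for all nonnegative symmetric weights,
$$\omega(\theta)^q\ge\omega(\bar\theta)^q+\omega(\theta')^q.\tag{6}$$

### B.2. A weak signal barely changes the dual norm

**Lemma 8.** *Let the weights be symmetric and the lattice have either orientation. Suppose $b_w=b_{|w|}$, $b_k\ge\sqrt{k(T-k)/T}$ and $\omega^*(b)<\infty$. For $\eta\ge0$, put $\tilde b_w=(b_w^2+\eta\|S_w\|^2)^{1/2}$. Then*
$$\omega^*(\tilde b)\le(1+C\epsilon)\,\omega^*(b),\qquad\epsilon=\eta+\sigma\eta^r.$$
*For $d_v=a^{|v|}$ with $a>1$ on the ordinary lattice, one can take $\epsilon=\eta$, with $C$ depending on $a$.*

*Proof.* Taking complements exchanges the orientations and preserves both $\|S_w\|$ and the hypothesis on $b$. So consider the ordinary lattice. For $\theta\ge0$,
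$$\langle\tilde b,\theta\rangle\le\langle b,\bar\theta\rangle+\frac\eta2Q,\qquad Q=\sum_{0<|w|<T}\theta_w\frac{\|S_w\|^2}{b_w}.$$
Since $\|S_w\|\le\min(|w|,T-|w|)$, the terms of $Q$ satisfy
$$\|S_w\|^2/b_w\le2|w|^{3/2}.\tag{7}$$

*Levels $k\le4T/5$.* Here $k/b_k\le5b_k$, and $k/b_k\le8b_{k-1}$ if $k\ge2$. Also $m_1'=0$. Level $k$ contributes $m_kk\psi_k/b_k$ to $Q$, so these levels together contribute at most
$$15\langle b,\bar\theta\rangle+C\sigma^{1/r}\langle b,\theta'\rangle .$$

*Levels $k>4T/5$.* Put $k_0=\lfloor T/2\rfloor$. The ratio in (5) is at least $(k/(T-k+1))^{1/r}$. Multiplying these ratios gives
$$\omega(\pi_k)\ge\Big(\tbinom T{k_0}\big/\tbinom Tk\Big)^{1/r}\omega(\pi_{k_0})\ge\Big(\frac{2^{T/4}}{T+1}\Big)^{1/r}\omega(\pi_{k_0}).$$
Moreover, $\omega^*(b)\omega(\pi_{k_0})\ge b_{k_0}\ge1/2$ and $\omega(\theta)\ge m_k\omega(\pi_k)$. By (7), these levels contribute at most
$$4T^{5/2}\big((T+1)2^{-T/4}\big)^{1/r}\omega^*(b)\omega(\theta)\le C\omega^*(b)\omega(\theta).$$

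Combining the two ranges and applying Hölder's inequality with (6),
$$\begin{aligned}\langle\tilde b,\theta\rangle&\le\omega^*(b)\big[\omega(\bar\theta)+C\eta\sigma^{1/r}\omega(\theta')+C\eta\,\omega(\theta)\big]\\&\le\omega^*(b)\,\omega(\theta)\big[(1+C\sigma\eta^r)^{1/r}+C\eta\big].\end{aligned}$$
This proves the first claim.

For $d_v=a^{|v|}$, (7) gives $Q\le C_a\sum_wa^{|w|}\theta_w\le C_a\omega(\theta)$. Testing on a singleton gives $\omega^*(b)\ge1/(2+2a)$, and the second claim follows. ∎

### B.3. From the norm to the estimator

Work on the event of Lemma 5. Put $\eta=4/\nu$ and take $\epsilon$ from Lemma 8. It suffices to show that $|\cos(\hat F,F)|\le C\sqrt\nu(\epsilon+\delta)$, so we may assume $\hat F\ne0$, $\epsilon\le1$ and $\delta\le1/2$.

Fix $\lambda'=\lambda/\Omega(\hat F)$. For a matrix $X$ with $T$ rows and any number of columns, define
$$J(X)=\max_G\big\{2\langle G,X\rangle-\|G\|^2-\lambda'\Omega(G)^2\big\}=\min_R\big\{\|X-R\|^2+\Omega^*(R)^2/\lambda'\big\}.$$
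The two forms agree by Fenchel duality. At $X=Y$ the maximizer is $\hat F$, so the first form and (4) give
$$J(Y)=\langle\hat F,Y\rangle,\qquad\pm2\langle\hat F,F\rangle\le J(Y\pm F)-J(Y).\tag{8}$$

If $X_1X_1^\top\preceq X_2X_2^\top$, then $X_1=X_2M$ for a contraction $M$. Replacing $R$ by $RM$ and using (2) shows that $J(X_1)\le J(X_2)$. Thus $J$ is a monotone function of the Gram matrix, homogeneous of degree one. We denote this function by $J[XX^\top]$.

We claim that
$$J[I+\eta FF^\top]\le(1+C\epsilon)J[I].\tag{9}$$
The minimizer $R_0$ for $X=I$ is unique, so it commutes with all permutation matrices. Hence $R_0=\rho(I-P)+\rho_0P$, where $P=\mathbf 1\mathbf 1^\top/T$. For $X=[I,\sqrt\eta F]$, try $R=[R_0,\rho\sqrt\eta F]$. Then
$$\|X-R\|^2=\|I-R_0\|^2+\eta(1-\rho)^2T\le(1+2\eta)\|I-R_0\|^2.$$
For $|w|=k$ we have $g_w(R_0)^2\ge\rho^2\big(k/2+k(T-k)/(\mu T)\big)$, and therefore
$$g_w(R)^2\le(1+2\eta)\big(g_w(R_0)^2+\eta\rho^2\|S_w\|^2/\mu\big).$$
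Lemma 8 with $b=\sqrt\mu\,g(R_0)/|\rho|$ gives $\Omega^*(R)^2\le(1+C\epsilon)\Omega^*(R_0)^2$. If $\rho=0$ this inequality is immediate. This proves (9).

By Lemma 5,
$$J(Y\pm F)\le(1+\delta)^2\nu J[I+\eta FF^\top],\qquad J(Y)\ge(1-\delta)^2\nu J[I].$$
Together with (8) and (9), these give
$$|\langle\hat F,F\rangle|\le C(\epsilon+\delta)J(Y)\le C(\epsilon+\delta)\|\hat F\|\|Y\|.$$
Finally, $\|Y\|\le3\sqrt{\nu T}=3\sqrt\nu\|F\|$. ∎

## Appendix C. Proof of Theorem 2

Work on the event of Lemma 5, and let $z_t$ be the rows of $Z^\circ$. Set
$$k=\lfloor s^{\alpha/2}\rfloor,\quad\varepsilon=\tfrac12(k\nu)^{-1/3},\quad\tau=\frac1{1+\mu},\quad\lambda=(1-\varepsilon)\sqrt{\nu(1+1/\mu)}.$$
Then $k^{q+1}\le s^{q-1}$, $k^2\le s$ and $k\le s/2$. Since $\omega(\theta)\ge\sum_w\sqrt{|w|}\theta_w$, equation (2) shows that $R=(1-\varepsilon)Z^\circ$ satisfies $\Omega^*(R)\le\lambda$. We construct a matrix $G$ near $F$ for which the gap in Lemma 6 is small.

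*The decomposition.* Let $p_\ell=2^\ell/(2^{k+1}-2)$ for $1\le\ell\le k$. These numbers sum to one and satisfy $\sum_\ell p_\ell/\ell\le4/k$. For each true group $B$, with common vector $f$, and each $w\subseteq B$ of size $\ell\in[1,k]$, put
$$\zeta_w=\frac{p_\ell}{\binom{|B|-1}{\ell-1}},\qquad h_{0w}=\zeta_w\Big(f+\varepsilon\tau\sum_{t\in w}z_t\Big),\qquad h_{tw}=\zeta_w\varepsilon(1-\tau)z_t.$$
All other components vanish. For distinct $t,t'\in B$, we have $\sum_{w\ni t}\zeta_w=1$ and $\sum_{w\ni t,t'}\zeta_w\le k/|B|$.

The resulting matrix is therefore $G=F+\varepsilon Z^\circ+\Xi$, where row $t$ of $\Xi$ is a combination of the $z_{t'}$, $t'\in B\setminus\{t\}$, with coefficients in $[0,\varepsilon k/|B|]$. Consequently,
$$\|\Xi\|^2\le T\varepsilon^2\nu,\qquad\langle G,R\rangle=(1-\varepsilon)\varepsilon\nu T.$$

*Its cost.* By orthogonality, $\Theta_w^2=\zeta_w^2\mu(1+\tau\varepsilon^2\nu|w|)$. Adding a task to a nonempty $w\subseteq B$ multiplies $\Theta_w$ by at most $6k/|B|$. A node has at most $|B|^j/j!$ supersets in $B$ with $j$ additional tasks. Hence, for nonempty $v\subseteq B$,
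$$\|\Theta_{D(v)}\|_q^q\le\Theta_v^q\exp\big(|B|(6k/|B|)^q\big)\le\Theta_v^q\,e^{6^q/k}.$$
As $d_\emptyset=0$, it follows that $\Omega(G)\le(1+C/k)\sum_w\sqrt{|w|}\Theta_w$. The $\zeta_w$ on level $\ell$ sum to $Tp_\ell/\ell$, so
$$\begin{aligned}\lambda\Omega(G)&\le(1-\varepsilon)(1+C/k)\,T\sum_\ell p_\ell\sqrt{\varepsilon^2\nu^2+(1+\mu)\nu/\ell}\\&\le(1-\varepsilon)(1+C/k)\,T\Big(\varepsilon\nu+\frac4{\varepsilon k}\Big).\end{aligned}$$

*The error.* By Lemma 6, the solution for the data $Y'=G+R$ is at squared distance at most $CT(\varepsilon\nu/k+1/(\varepsilon k))$ from $G$. Also $Y-Y'=Z-Z^\circ-\Xi$. The Lipschitz property and the triangle inequality give
$$\frac{\|\hat F-F\|^2}T\le C\Big(\varepsilon^2\nu+\frac{\varepsilon\nu}k+\frac1{\varepsilon k}+\delta^2\nu\Big).$$
Since $\nu\le s^\alpha\le4k^2$, each of the first three terms is at most $C(\nu/s^\alpha)^{1/3}$. ∎

## Appendix D. Proof of Theorem 3

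Fix an integer $\gamma\ge2$ with $2^{\gamma/r}\ge(e\gamma)^2$, and let $\varphi_0$ be sufficiently large in terms of $\gamma$. Put
$$u=\Big\lfloor\frac s{16\gamma\varphi_0}\Big\rfloor,\qquad\ell=16u,\qquad k=\gamma\ell.$$
We construct weights such that, for all $U$ and all $s$-grouped $F$,
$$\Omega^*(U)\le\max_{|w|\le s}g_w(U),\qquad\Omega(F)\le C\sqrt\mu\,T/s.\tag{10}$$
Note that $g_w\le T\max_tg_{\{t\}}$. If $u=0$, then $s$ is bounded, and (10) holds with $d_v=1$ for $|v|\le1$ and $d_v=T$ otherwise. Assume now that $u\ge1$, and put $\varphi=T/k\ge\varphi_0$.

*Step 1: the code.* Following the usual random coding argument, draw $\lfloor\varphi^{4u}\rfloor$ independent uniform $k$-sets, called codewords. Two of them share at least $\ell$ tasks with probability at most
$$\tbinom k\ell\varphi^{-\ell}\le(e\gamma/\varphi)^\ell\le\varphi^{-8u}.$$
So all pairwise intersections are smaller than $\ell$ with probability at least $1/2$.

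The expected number of codewords containing a given $(u+1)$-set is
$$M\ge\tfrac12\varphi^{4u}(2\varphi)^{-2u}\ge\varphi^u.$$
By Chernoff's bound, all these counts lie in $(1\pm1/k)M$, except with probability at most $2(k\varphi)^{2u}\exp(-\varphi^u/(3k^2))$. Since $k=16\gamma u$ and $\varphi^u\ge\varphi u^4/2$, this is below $1/2$ for every $u\ge1$ once $\varphi_0$ is large. Fix a code with both properties.

*Step 2: the weights.* For a codeword $c$, consider vectors $\theta\ge0$ supported on its subsets of size at least $\ell$. Let $\kappa$ be the maximum of $\|\theta\|_1/L_\ell(\theta)$ over these vectors, with $L_\ell$ as in Appendix B. It does not depend on $c$. By convexity, it is attained at a probability vector $\theta^c$ invariant under permutations of $c$. Define
$$d_v=\begin{cases}1&|v|<\ell,\\\kappa&|v|=\ell\text{ and }v\text{ lies in a codeword},\\0&|v|>\ell\text{ and }v\text{ lies in a codeword},\\T&\text{otherwise}.\end{cases}$$
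Each $\ell$-set lies in at most one codeword. The definition of $\kappa$ therefore gives, for every $\theta\ge0$,
$$\omega(\theta)\ge\sum_{|w|\le k}\theta_w+T\sum_{|w|>k}\theta_w.$$
Since $k\le s$, the first half of (10) follows.

*Step 3: codewords are cheap.* Let $Q=\sum_{i\le\ell}\binom ki\le(e\gamma)^\ell$. A codeword has at least $2^{k-1}$ subsets of size at least $\ell$, and testing their indicator gives $\kappa\ge2^{(k-1)/r}/Q$. Also $\|\theta^c\|_q\le L_\ell(\theta^c)=1/\kappa$. Hence
$$\omega(\theta^c)\le1+Q/\kappa\le1+2Q^22^{-k/r}\le3.$$

For a unit vector $f$, define a norm on $\mathbb R^T$ by $N(x)=\Omega(xf^\top)/\sqrt\mu$. The components $h_{0w}=\theta^c_wf$ represent $\mathbf 1_cf^\top$ times a scalar of at least $\ell/k$. Thus $N(\mathbf 1_c)\le3\gamma$. Singleton components give $N(x)\le2\|x\|_1$.

*Step 4: true groups are cheap.* Let $p=(k-u)/(T-u)\le k/T\le1/2$. For a $u$-set $A$, put $x_A=(1-p)\mathbf 1_A+p\mathbf 1$. By double counting, the number of codewords containing $A$ lies in $(1\pm1/k)M/p$. Every coordinate of
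$$\frac pM\sum_{c\supseteq A}\mathbf 1_c$$
is therefore within a factor $1\pm1/k$ of the corresponding coordinate of $x_A$. As $\|x_A\|_1=k$, the $\ell_1$ error is at most one. The coefficients sum to at most two, so $N(x_A)\le6\gamma+2$.

The average of $x_A$ over all $A$ is $(k/T)\mathbf 1$. Hence $N(p\mathbf 1)\le6\gamma+2$, and so $N(\mathbf 1_A)\le4(6\gamma+2)$. Averaging over the $u$-subsets of a true group $B$ gives $N(\mathbf 1_B)\le C|B|/u\le C|B|/s$. Summing over the groups proves the second half of (10).

*Step 5: the noise.* For $|w|\le s$, the function $\sqrt\mu\,g_w$ is $\sqrt{2s}$-Lipschitz, and its mean at $Z$ is at most $\sqrt{2s\nu}$. There are at most $(eT/s)^s$ such sets. Gaussian concentration and a union bound show that, with probability at least $1-e^{-s}$,
$$\Omega^*(Z)\le\lambda:=\sqrt{2s\nu/\mu}\,\Big(1+2\sqrt{s\log(eT/s)/n}\Big).$$
Lemma 6 with $G=F$ and $R=Z$ gives $\|\hat F-F\|^2\le2\lambda\Omega(F)$. Now apply (10). ∎

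## Appendix E. Proof of Proposition 4

Work on the event of Lemma 5. We may assume $\hat F\ne0$ and $\delta\le1/2$. For an optimal decomposition, (4) gives
$$\lambda\omega(\Theta)=\langle\hat F,\hat R\rangle\le\langle g(\hat R),\Theta\rangle\le\lambda\omega(\Theta).$$
Thus Cauchy–Schwarz is tight at every node. Each selected node has $g_w(\hat R)>0$, since otherwise setting $\Theta_w$ to zero would contradict $\Omega^*(\hat R)\le\lambda$.

Put $c_w=\Theta_w/g_w(\hat R)$ on the selected nodes. The equality cases give $\hat F=\Sigma\hat R$, where
$$\Sigma=\Sigma_0+\frac1\mu\sum_wc_w\mathbf 1_w\mathbf 1_w^\top,\qquad\Sigma_0=\sum_wc_w\operatorname{diag}(\mathbf 1_w).$$
With $\chi=1+k/\mu$, we have $\Sigma_0\preceq\Sigma\preceq\chi\Sigma_0$.

Let $H=I-(I+\Sigma)^{-1}$, and define $H_0$ likewise from $\Sigma_0$. Then $\hat F=HY$. Inversion reverses the semidefinite order, and $\chi x/(1+\chi x)\le\chi x/(1+x)$ for $x\ge0$, so $H_0\preceq H\preceq\chi H_0$. Since $H_0$ is diagonal and the rows of $F$ are unit vectors,
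$$\langle H,FF^\top\rangle\le\chi\operatorname{tr}H_0\le\chi\operatorname{tr}H\le\chi\sqrt T\|H\|.$$
Lemma 5 now gives
$$\langle\hat F,F\rangle\le(\chi+\delta\sqrt\nu)\sqrt T\|H\|,\qquad\|\hat F\|\ge(1-\delta)\sqrt\nu\|H\|.$$
Dividing proves the claim. ∎
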